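\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Last-Iterate Gradient Lower Bounds for Randomized Block Coordinate
Descent in the H\"older Smooth Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maia and Gutman bound the smallest expected gradient norm among the first $k$
iterates of Randomized Block Coordinate Descent when the gradient is
$\gamma$-H\"older continuous. We ask whether the last iterate is as good on
convex, coercive objectives. We fix the number $m$ of blocks, take equal block
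constants, and consider dimension-free bounds in terms of the radius of the
initial sublevel set. The worst-case rate of the best iterate is then
$\Theta(k^{-\gamma})$, and we prove that the last iterate shares it when $m=1$.
For every $m\ge2$ and $\gamma\in(0,1)$, however, the last iterate is slower by a
positive power of $k$, even if the step-size is reduced by a constant factor.
For fixed $m\ge2$, the best possible last-iterate exponent is of order
$\gamma^2$ as $\gamma\to0$. Our examples depend on $k$, and their dimension
grows with $k$.
\end{abstract}

\section{Introduction}

This article concerns the gradient at the point where the Randomized Block
Coordinate Descent (RBCD) method stops on the problem
\[
f^*:=\min_{x\in\bbR^d}f(x).
\]
The objective is convex, coercive and \emph{H\"older smooth}: for some $L>0$ and
$\gamma\in(0,1]$,
\begin{equation}\label{eq:holder}
\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\gamma\quad\text{for all }x,y\in\bbR^d.
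\end{equation}
The space is an orthogonal sum of $m$ blocks with projections $P_1,\dots,P_m$.
Put $\nabla_if:=P_i\nabla f$ and $\nu:=\frac{1+\gamma}{\gamma}$, and let $L_i$
be a constant for which \eqref{eq:holder} holds when $y-x$ lies in block $i$.
The method of Maia and Gutman \cite{MG} draws independent blocks $i_0,i_1,\dots$
with probabilities proportional to $L_i^\alpha$, where $\alpha\in[0,1]$, and
sets
\begin{equation}\label{eq:rbcd}
x^{n+1}=x^n-\frac{\|\nabla_{i_n}f(x^n)\|^{\nu-2}}{L_{i_n}^{\nu-1}}\,
\nabla_{i_n}f(x^n).
\end{equation}

For $\gamma=1$ this is Nesterov's method \cite{Nes12}. Under H\"older
smoothness, full gradient steps were analyzed by Bredies \cite{Bre} and Yashtini
\cite{Yas}, and cyclic block steps by Gutman and Ho-Nguyen \cite{GH}. For
\eqref{eq:rbcd}, Theorem 3.2 of \cite{MG} gives, even without convexity,
\begin{equation}\label{eq:MG}
\min_{0\le n\le k}\bbE\|\nabla f(x^n)\|
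\le C\left(\frac{f(x^0)-f^*}{k+1}\right)^{1/\nu},
\end{equation}
where $C$ does not depend on the dimension. A block method never computes a full
gradient, and its natural output is $x^k$. One would therefore like to remove
the minimum from \eqref{eq:MG}, at least for convex $f$.

There are two reasons to expect that this is possible. When $m=1$ and
$\gamma=1$, the gradient norm is nonincreasing; see, for example, \cite{DW}.
Moreover, for all $m$ and $\gamma$, the mean step of \eqref{eq:rbcd} with
$L_i=1$ defines the flow $\dot x=-\frac1m\sum_i\|\nabla_if\|^{\nu-2}\nabla_if$,
along which a convex $C^2$ function satisfies
\[
\frac{d}{dt}\sum_i\|\nabla_if(x)\|^\nu=-\nu m\ip{\dot x}{\nabla^2f(x)\dot x}\le0.
\]
We show that the expectation is nevertheless false whenever $m\ge2$ and
$\gamma<1$. The gradient norm can grow by a power of $k$ while the objective
decreases at every step.

Several recent papers treat neighboring questions. Takezawa and Gorbunov
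\cite{TG} bound the last-iterate objective gap of normalized gradient descent
under H\"older smoothness, with a logarithmic overhead for constant steps.
Kornowski and Shamir \cite{KS} prove a polylogarithmic last-iterate loss for
anytime step-sizes in nonsmooth optimization. Vernimmen and Glineur \cite{VG}
study limits on anytime gradient norm acceleration for smooth convex functions,
and Pelleriti et al.\ \cite{Pel} study optimal gradient norm minimization for
H\"older smooth ones. We know of no earlier separation between the best and last
iterates of \eqref{eq:rbcd} on convex functions.

The remainder of the article has four sections.
\begin{itemize}
\item \textit{Section \ref{sec:notation}} fixes the problem class and proves our
main tool (Lemma \ref{lem:control}). For $\gamma<1$, extra coordinates let the
objective dictate each block's step-size within a small range.
\item \textit{Section \ref{sec:upper}} contains the upper bounds. The best
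iterate has gradient rate $\Theta(k^{-\gamma})$, and the last iterate has rate
$O(k^{-\gamma^2/(1+\gamma)})$. With one block, the gradient norm never grows by
more than a constant factor (Theorem \ref{thm:one}).
\item \textit{Section \ref{sec:all}} proves a last-iterate lower bound
$\Omega(k^{-\gamma+\beta})$, with $\beta>0$, for every $m\ge2$ and $\gamma<1$
(Theorem \ref{thm:all}). Thus, for convex $f$ and $\gamma<1$, the minimum in
\eqref{eq:MG} is removable exactly when $m=1$.
\item \textit{Section \ref{sec:small}} raises the lower bound to
$\Omega(k^{-C_m\gamma^2})$ for small $\gamma$ (Theorem \ref{thm:small}). Hence
the exponent $\gamma^2/(1+\gamma)$ is optimal up to a factor depending only on
$m\ge2$.
\end{itemize}

\section{Notation and Step-size Control Under H\"older Smoothness}
\label{sec:notation}

We first describe the problem class, and then give the two lemmata on which both
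of our examples rest.

An \emph{admissible instance} consists of a space $\bbR^d$ with $m$ blocks, a
point $x^0$, and a convex, coercive $f$ satisfying \eqref{eq:holder} with some
$L\le1$. The dimension is unrestricted. Such an $f$ meets the block H\"older
condition of \cite{MG} with $L_1=\dots=L_m=1$, and we always run \eqref{eq:rbcd}
with these constants. The blocks are then uniformly distributed for every
$\alpha$. Taking $L<1$ amounts to multiplying the step-size for $f/L$ by
$L^{1/\gamma}$. We write
\[
R:=\max\{\|y-x^*\|:\ f(y)\le f(x^0),\ f(x^*)=f^*\}.
\]
Our norms are Euclidean. On this class they agree with the weighted norms of
\cite{MG} up to factors depending only on $m$.

Let $\vartheta_m(\gamma)$ be the supremum of all $\vartheta$ for which some
constant $C=C(m,\gamma,\vartheta)$ gives
\[
\bbE\|\nabla f(x^k)\|\le C R^\gamma k^{-\vartheta}
\]
for all admissible instances and all $k\ge1$. The factor $R^\gamma$ is forced by
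the rescaling $f\mapsto s^{1+\gamma}f(\cdot/s)$, which preserves
\eqref{eq:holder} and multiplies the iterates by $s$. Below, $c$ and $C$ denote
positive constants that depend only on $m,\gamma,L$ and may change from line to
line.

The first lemma builds a function from finitely many points, gradients and
values. It is a finite version of the convex extension formula of Azagra, Le
Gruyer and Mudarra \cite{ALM}. For the use of interpolation in worst-case
analysis, see \cite{THG} and, in the H\"older setting, \cite{ZG}.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\gamma\in(0,1]$ and $L>0$. Suppose that finitely many triples
$(x_a,g_a,f_a)$ in $\bbR^d\times\bbR^d\times\bbR$ satisfy
\[
f_b-f_a-\ip{g_a}{x_b-x_a}\ge L\,(4\|g_a-g_b\|/L)^\nu\quad\text{for all }a,b.
\]
Then there is a convex, coercive $f$ with $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$
that satisfies \eqref{eq:holder} and
\begin{equation}\label{eq:coco}
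f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge L\,(\|\nabla f(y)-\nabla f(x)\|/L)^\nu
\quad\text{for all }x,y.
\end{equation}
If $D$ is the diameter of the set of data points, each set $\{f\le f_a\}$ has
diameter at most $C_\gamma(D+(\|g_a\|/L)^{1/\gamma})$, where $C_\gamma$ depends
only on $\gamma$.
\end{lemma}

A proof is included in Appendix \ref{app:interp}.

To motivate the second lemma, observe that gradient descent on $|w|^{1+\gamma}$
has a nonzero two-cycle for every step-size when $\gamma<1$. A coordinate can
therefore keep moving without changing the objective. It still contributes to
$\|\nabla_if\|$, and so it changes the step-size of its whole block. We use many
such coordinates to prescribe the step-sizes exactly. A history of block choices
is recorded as a word over $\{1,\dots,m\}$.

\begin{lemma}[Step-size Control]\label{lem:control}
Let $\gamma\in(0,1)$, $L\in(0,1]$ and
$0<\eps\le\eps_0:=(10^{-4}L/\sqrt m)^{\nu/(\nu-2)}$. Let $G_n$ and $r_{n,i}$,
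for $0\le n\le k$, be positive numbers with
\[
G_{n+1}\le2G_n,\qquad G_n/2\le r_{n,i}\le2G_n,
\]
and put $t_{n,i}:=r_{n,i}^{\nu-2}$. Let $\mathcal W$ be a nonempty set of words
of length at most $k$ that is closed under taking prefixes. Suppose that triples
$(x_\omega,g_\omega,f_\omega)_{\omega\in\mathcal W}$, in a Euclidean space with
$m$ blocks, satisfy the following for every $\omega\in\mathcal W$, where $n$ is
the length of $\omega$:
\begin{enumerate}
\item[(a)] $x_{\omega i}=x_\omega-t_{n,i}P_ig_\omega$ whenever
$\omega i\in\mathcal W$;
\item[(b)] $f_{\omega'}-f_\omega-\ip{g_\omega}{x_{\omega'}-x_\omega}
\ge(16\|g_\omega-g_{\omega'}\|/L)^\nu$ for all $\omega'\in\mathcal W$;
\item[(c)] $\eps^2G_n^2\le r_{n,i}^2-\|P_ig_\omega\|^2\le9\eps^2G_n^2$ for all
$i$.
\end{enumerate}
Then there is an admissible instance with H\"older constant $L$ on which RBCD
satisfies $\|\nabla_if(x^n)\|=r_{n,i}$ for all $i$ whenever
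$i_0\cdots i_{n-1}\in\mathcal W$. Moreover,
$R\le C(D+\max_nG_n^{1/\gamma})$, where $D$ is the diameter of $\{x_\omega\}$.
\end{lemma}

\begin{proof}
For $\omega\in\mathcal W$ of length $n$, set
\[
c_{\omega,i}:=\big(r_{n,i}^2-\|P_ig_\omega\|^2\big)^{1/2},\qquad
I_{\omega,i}:=\big[0,\ t_{n,i}^2c_{\omega,i}^2/2\big],
\]
and let $I$ be the longest of these intervals. Choose orthonormal vectors
$u_\rho$, called labels, indexed by all words $\rho$ of length at most $k+1$.
Enlarge each block by a copy of the space of square-integrable functions from
$I$ to the span of the labels.

We define the new position $w_\omega=(w_{\omega,i})_i$ recursively. For the
empty word, each $w_{\emptyset,i}$ is constantly $u_\emptyset$. Let
$w'_{\omega,i}$ equal $u_{\omega i}$ on $I_{\omega,i}$ and $w_{\omega,i}$
elsewhere. If $\omega i\in\mathcal W$, obtain $w_{\omega i}$ from $w_\omega$ by
replacing its $i$-th component with $w'_{\omega,i}$. Thus the values of
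$w_{\omega,i}$ are labels of prefixes of $\omega$. The new gradient components
are
\[
h_{\omega,i}:=(w_{\omega,i}-w'_{\omega,i})/t_{n,i},\qquad\text{so that}\quad
\|h_{\omega,i}\|=c_{\omega,i}.
\]
Block $i$ of $(g_\omega,h_\omega)$ has norm $r_{n,i}$. By (a), the step
\eqref{eq:rbcd} with this gradient takes $(x_\omega,w_\omega)$ to
$(x_{\omega i},w_{\omega i})$. It remains to interpolate the enlarged data,
keeping the values $f_\omega$.

Fix $\omega'\ne\omega$. The new coordinates add
$S:=\sum_i\ip{h_{\omega,i}}{w_{\omega,i}-w_{\omega',i}}$ to the left-hand side
of (b). Since the labels are orthonormal,
\[
\ip{h_{\omega,i}}{w_{\omega,i}-w_{\omega',i}}\ge\frac1{t_{n,i}}
\big|\{\xi\in I_{\omega,i}:w_{\omega,i}(\xi)\ne w_{\omega',i}(\xi)\}\big|\ge0.
\]
If some $\omega i$ is a prefix of $\omega'$, the set on the right is all of
$I_{\omega,i}$, because that interval has been overwritten. Otherwise $\omega$
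is not a prefix of $\omega'$. Then $\omega=\rho i$ for some $\rho$ and $i$, the
label $u_\omega$ does not occur in $w_{\omega'}$, and the set contains
$I_{\omega,i}\cap I_{\rho,i}$. In both cases (c) and the bounds on $G$ and $r$
give
\begin{equation}\label{eq:slack}
S\ge\frac{\big((G_n/4)^{\nu-2}\,\eps G_n/2\big)^2}{2(2G_n)^{\nu-2}}
\ge\eps^2(G_n/32)^\nu\ge(288\,\eps\sqrt m\,G_n/L)^\nu.
\end{equation}
The last inequality uses $\eps\le\eps_0$, and is the reason we need $\nu>2$.

Since $\eps\le1/9$, condition (c) gives $\|P_ig_\omega\|\ge G_n/3$. Hence
$\|h_\omega\|\le9\eps\|g_\omega\|$, and likewise for $\omega'$. Write
$\Delta=\|g_\omega-g_{\omega'}\|$. As $\|g_\omega\|\le2\sqrt m\,G_n$, the two
enlarged gradients differ by at most
\[
\Delta+9\eps(2\|g_\omega\|+\Delta)\le\max\{4\Delta,\ 72\,\eps\sqrt m\,G_n\}.
\]
Together, (b) and \eqref{eq:slack} now give the hypothesis of Lemma
\ref{lem:interp}. Restrict each block to the finite-dimensional span of the
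data's components in that block, apply that lemma, and take
$x^0=(x_\emptyset,w_\emptyset)$. The bound on $R$ follows from
$\|w_\omega\|=\sqrt{m|I|}\le C\max_nG_n^{1/\gamma}$ and
$\|\nabla f(x^0)\|\le2\sqrt m\,G_0$.
\end{proof}

\section{Convergence Analysis: The Best Iterate and a Single Block}
\label{sec:upper}

Here we record the rates against which our examples are measured, and then
settle the case $m=1$. On admissible instances, Lemma 3.1 and Theorem 4.3 of
\cite{MG} state that $A_n:=\bbE f(x^n)-f^*$ satisfies
\begin{equation}\label{eq:known}
\bbE\|\nabla f(x^n)\|^\nu\le C(A_n-A_{n+1}),\qquad
A_n\le CR^{1+\gamma}n^{-\gamma}\qquad(n\ge1).
\end{equation}
We combine these by the familiar device of summing over the second half of the
run \cite{Nes12b}.

\begin{proposition}[Baseline Rates]\label{prop:base}
Let $m\ge1$, $\gamma\in(0,1]$ and $k\ge1$. Every admissible instance satisfies
\[
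\min_{0\le n\le k}\bbE\|\nabla f(x^n)\|\le CR^\gamma k^{-\gamma},\qquad
\bbE\|\nabla f(x^k)\|\le CR^\gamma k^{-\gamma^2/(1+\gamma)}.
\]
The first bound is attained up to a constant factor.
\end{proposition}

\begin{proof}
Summing the first inequality of \eqref{eq:known} over
$\lceil k/2\rceil\le n\le k$ gives an $n$ with
$\bbE\|\nabla f(x^n)\|^\nu\le C(R/k)^{1+\gamma}$. At $n=k$ it gives
$\bbE\|\nabla f(x^k)\|^\nu\le CR^{1+\gamma}k^{-\gamma}$. Both bounds follow by
Jensen's inequality.

For tightness, let $e$ be a unit vector in the first block. Apply Lemma
\ref{lem:interp} with $L=1$ to $(0,e,0)$ and $(-ke,e,-k)$, and start at $x^0=0$.
By convexity the gradient equals $e$ on the segment $[0,-ke]$, which therefore
contains $x^0,\dots,x^k$. Finally, $R\le Ck$.
\end{proof}

The next proof uses iterates as comparison points in the subgradient inequality,
as Shamir and Zhang \cite{SZ} do for function values.

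\begin{theorem}[Last Iterate: A Single Block]\label{thm:one}
Let $m=1$ and $\gamma\in(0,1]$. On every admissible instance,
\[
\|\nabla f(x^k)\|\le(1+\nu)\sqrt\nu\,\|\nabla f(x^n)\|
\quad\text{for all }n\le k.
\]
Consequently, $\vartheta_1(\gamma)=\gamma$.
\end{theorem}

\begin{proof}
Write $g_l=\nabla f(x^l)$ and $t_l=\|g_l\|^{\nu-2}$. We may assume that $n=0$
and that $\|g_k\|=\max_{l\le k}\|g_l\|>0$, so $t_l\le t_k$ for $l\le k$. Set
\[
\Delta_l=f(x^l)-f(x^{k+1}),\quad D_l=\|x^l-x^{k+1}\|^2,\quad
T_l=\sum_{s=l}^kt_s,\quad I_l=\sum_{s=l}^kt_s\Delta_s.
\]
The descent lemma \cite[Lemma 2.2]{MG} states that
$t_s\|g_s\|^2\le\nu(f(x^s)-f(x^{s+1}))$. Hence
$\sum_{s=l}^kt_s^2\|g_s\|^2\le\nu t_k\Delta_l$. Expanding squares and using
convexity, we obtain for every $u$
\[
\|x^{k+1}-u\|^2\le\|x^l-u\|^2-2\sum_{s=l}^kt_s(f(x^s)-f(u))+\nu t_k\Delta_l.
\]
The choices $u=x^{k+1}$ and $u=x^l$ yield
\begin{equation}\label{eq:two}
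2I_l-\nu t_k\Delta_l\le D_l\le2T_l\Delta_l-2I_l+\nu t_k\Delta_l.
\end{equation}
With $S_l:=T_l+\nu t_k$, it follows that $2I_l\le S_l\Delta_l$. For $l<k$ this
gives
\[
I_{l+1}=I_l-t_l\Delta_l\le I_l(1-2t_l/S_l)\le I_l(S_{l+1}/S_l)^2.
\]
Therefore
\[
\frac{\Delta_0}{2S_0}\ge\frac{I_0}{S_0^2}\ge\frac{I_k}{S_k^2}
=\frac{\Delta_k}{(1+\nu)^2t_k}\ge\frac{\|g_k\|^2}{\nu(1+\nu)^2}.
\]
On the other hand, convexity and \eqref{eq:two} give
$\Delta_0^2\le\|g_0\|^2D_0\le2S_0\Delta_0\|g_0\|^2$, so
$\Delta_0/(2S_0)\le\|g_0\|^2$. This proves the inequality, and Proposition
\ref{prop:base} gives the exponent.
\end{proof}

\section{Lower Bound Analysis: All H\"older Exponents Below One}\label{sec:all}

We now fix $m\ge2$, $\gamma\in(0,1)$ and $L\in(0,1]$. We first construct a
reference trajectory along which a small periodic modulation of the step-sizes
makes the gradient grow (Lemma \ref{lem:ref}). We then show that RBCD can be
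made to follow it (Theorem \ref{thm:all}). The mechanism resembles the
destabilization of stable systems by switching \cite{Lib}. Gradient norm is
passed back and forth between two blocks, and the modulation makes each exchange
profitable. Meanwhile the gradient turns toward new directions, which keeps the
data consistent with convexity.

Let each block be a copy of $\mathsf L^2(\bbR)$. The unit vectors
$e(\tau):=(4/\pi)^{1/4}e^{-2(\,\cdot\,-\tau)^2}$ satisfy
$\ip{e(\tau)}{e(\tau+h)}=e^{-h^2}$. Put $\eps=\eps_0$,
$\theta=\sqrt{1+4\eps^2}$ and $\chi=(1,-1,0,\dots,0)\in\bbR^m$. For a small
$\delta>0$, let $b=2\delta^2/m$ and $\Lambda=24/b$, and define $G$ by
\[
G(0)=1,\qquad
\frac{G'(\tau)}{G(\tau)}=\frac{b\sin^2\tau}{1+b\sin\tau\cos\tau}-\frac b4.
\]
The reference gradient $g(\tau)$ has the component
$G(\tau)(1+\delta\chi_i\cos\tau)e(\tau)$ in block $i$. The step-sizes are
\[
t_i(\tau)=r_i(\tau)^{\nu-2}:=(\theta G(\tau))^{\nu-2}\,
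\frac{1+\delta\chi_i\sin\tau}{1+\delta\chi_i\cos\tau}.
\]
With $v:=\frac1m\sum_it_iP_ig$ and $E:=\ip vg$, the reference position and value
are
\[
y(\tau):=-\int_0^\tau\frac{e^{-\Lambda u}}{E(u)}\,v(u)\,du,\qquad
\varphi(\tau):=-\int_0^\tau e^{-\Lambda u}\,du.
\]

\begin{lemma}[Reference Trajectory]\label{lem:ref}
For sufficiently small $\delta=\delta(m,\gamma,L)$ there is $\mu>0$ such that,
for all $T>0$ and $\tau,\tau'\in[0,T]$:
\begin{enumerate}
\item $ce^{\mu\tau}\le G(\tau)\le Ce^{\mu\tau}$, $\ cG^\nu\le E\le CG^\nu$, and
$\|y(\tau)\|\le C$;
\item $G/2\le r_i\le2G$ and $3\eps^2G^2\le r_i^2-\|P_ig\|^2\le5\eps^2G^2$;
\item $B:=\varphi(\tau')-\varphi(\tau)-\ip{g(\tau)}{y(\tau')-y(\tau)}
\ge c\,e^{-(\Lambda+2\mu)T}\|g(\tau)-g(\tau')\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_i\chi_i=0$ and $\sum_i\chi_i^2=2$,
\begin{equation}\label{eq:kernel}
\ip{v(u)}{g(u+h)}=\theta^{\nu-2}G(u)^{\nu-1}G(u+h)
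\big(1+b\sin u\cos(u+h)\big)e^{-h^2}.
\end{equation}
The function $G'/G$ is periodic, with mean $\mu=b/4+O(b^2)>0$. Together with
\eqref{eq:kernel} at $h=0$ and $\|v\|\le CG^{\nu-1}$, this gives part 1. Part 2
holds because $r_i/G\to\theta$ and $\|P_ig\|/G\to1$ uniformly as $\delta\to0$.

For part 3, write \eqref{eq:kernel} as $E(u)e^{\Phi_u(h)}$. Then $\Phi_u(0)=0$,
and the definition of $G$ gives $\Phi_u'(0)=-b/4$. Also $\Phi_u''=-2+O(b)$
uniformly, so $-3\le\Phi_u''\le0$ for small $\delta$. Thus
\[
-\tfrac b4h-\tfrac32h^2\le\Phi_u(h)\le-\tfrac b4h\quad\text{for all }h\in\bbR.
\]
By the definitions of $y$ and $\varphi$,
\[
B=\int_\tau^{\tau'}e^{-\Lambda u}\big(e^{\Phi_u(\tau-u)}-1\big)\,du.
\]
Let $h=|\tau-\tau'|$. If $\tau'<\tau$, then
$B\ge e^{-\Lambda T}\int_0^h(1-e^{-bs/4})\,ds$. If $\tau'>\tau$, then
$e^\Phi-1\ge\Phi$ gives
\[
B\ge e^{-\Lambda\tau}\int_0^hse^{-\Lambda s}\big(\tfrac b4-\tfrac32s\big)\,ds
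\ge\tfrac b8\,e^{-\Lambda T}\int_0^hse^{-\Lambda s}\,ds.
\]
Here we used that the density proportional to $se^{-\Lambda s}$ on $[0,h]$ has
mean at most $2/\Lambda=b/12$. In both cases
$B\ge ce^{-\Lambda T}\min\{h,1\}^2$. Since
$\|e(\tau)-e(\tau')\|\le\sqrt2\,h$, we also have
$\|g(\tau)-g(\tau')\|\le Ce^{\mu T}\min\{h,1\}$, and part 3 follows.
\end{proof}

\begin{theorem}[Last Iterate: Polynomial Loss]\label{thm:all}
Let $m\ge2$, $\gamma\in(0,1)$ and $L\in(0,1]$. There is
$\beta=\beta(m,\gamma,L)>0$ such that, for every sufficiently large $k$, some
admissible instance with H\"older constant $L$ satisfies
\[
R\le Ck,\qquad\|\nabla f(x^0)\|\le C,\qquad
\bbP\big(\|\nabla f(x^k)\|\ge ck^\beta\big)\ge\tfrac12.
\]
In particular, $\bbE\|\nabla f(x^k)\|\ge cR^\gamma k^{-\gamma+\beta}$.
\end{theorem}

\begin{proof}
Let $T=\zeta\log k$. We write $Q$ for any quantity of the form $Ce^{CT}$ with
$C$ independent of $\zeta$. Finitely many such quantities occur, so we may fix
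$\zeta>0$ small enough that all of them are at most $k^{1/10}$ for large $k$.

\emph{Discretization.} Define $N$ and $0=\tau_0<\dots<\tau_k=T$ by
\[
N\int_0^{\tau_n}\frac{e^{-\Lambda u}}{E(u)}\,du=n.
\]
Then $ck\le N\le Ck$ and $\tau_{n+1}-\tau_n\le Q/k$. Put $\bar x_n=Ny(\tau_n)$,
$G_n=G(\tau_n)$, $r_{n,i}=r_i(\tau_n)$ and $t_{n,i}=t_i(\tau_n)$. The vector
$\bar x_n-\bar x_{n+1}$ is an average of $v$ over $[\tau_n,\tau_{n+1}]$, and $v$
is $Q$-Lipschitz on $[0,T]$. Hence
\begin{equation}\label{eq:euler}
\|\bar x_{n+1}-\bar x_n+v(\tau_n)\|\le Q/k.
\end{equation}
Restrict each block to the span of the components of the vectors $\bar x_n$ and
$g(\tau_n)$. By part 3 of Lemma \ref{lem:ref}, we may apply Lemma
\ref{lem:interp}, with exponent $1$ and constant $Q/k$, to the triples
$(\bar x_n,g(\tau_n),N\varphi(\tau_n))$. We obtain a convex $F$ with a
$(Q/k)$-Lipschitz gradient and $\nabla F(\bar x_n)=g(\tau_n)$.

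\emph{Tracking.} Consider the process
\[
x_0=0,\qquad x_{n+1}=x_n-t_{n,i_n}P_{i_n}\nabla F(x_n).
\]
Let $z_n=x_n-\bar x_n$ and $V_n=\sum_i\|P_iz_n\|^2/t_{n,i}$. Suppose that
$\|z_n\|\le k^{3/4}$. Then
\begin{equation}\label{eq:close}
\|\nabla F(x_n)-g(\tau_n)\|\le Qk^{-1/4},
\end{equation}
and $\|z_{n+1}-z_n\|\le Q$. Write $\bbE_n$ for expectation given
$i_0,\dots,i_{n-1}$. By \eqref{eq:euler} and the monotonicity of $\nabla F$,
\[
\bbE_n\sum_i\frac{\|P_iz_{n+1}\|^2}{t_{n,i}}
\le V_n-\frac2m\ip{\nabla F(x_n)-\nabla F(\bar x_n)}{z_n}
+\frac{Q\|z_n\|}{k}+Q\le V_n+Q.
\]
Each $\log t_i$ is Lipschitz on $[0,\infty)$, say with constant $C_1$. Therefore
$e^{-C_1\tau_n}V_n-Qn$, stopped when $\|z_n\|$ first exceeds $k^{3/4}$, is a
supermartingale. Since $V_0=0$ and $e^{-C_1\tau_n}V_n\ge\|z_n\|^2/Q$, Markov's
inequality gives
\begin{equation}\label{eq:prob}
\bbP\Big(\max_{n\le k}\|z_n\|>k^{3/4}\Big)\le Qk^{-1/2}\le\tfrac12.
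\end{equation}

\emph{Realization.} Let $\mathcal W$ consist of the words of length at most $k$
along which $\|z_n\|\le k^{3/4}$ holds throughout, including at the end. Let
$x_\omega$ be the point reached by $\omega$, and put
$g_\omega=\nabla F(x_\omega)$ and $f_\omega=F(x_\omega)$. We check the
hypotheses of Lemma \ref{lem:control} for large $k$. Condition (a) holds by
definition, and $G_{n+1}\le2G_n$ because $\tau_{n+1}-\tau_n\le Q/k$. The bounds
on $r_{n,i}$ and condition (c) follow from Lemma \ref{lem:ref} and
\eqref{eq:close}, as $G_n\ge c$. By \eqref{eq:coco} for $F$, the left-hand side
of (b) is at least $(k/Q)\|g_\omega-g_{\omega'}\|^2$. This implies (b), because
$\|g_\omega-g_{\omega'}\|^{\nu-2}\le Q$.

The points $x_\omega$ have diameter at most $CN+2k^{3/4}\le Ck$, and
$\max_nG_n^{1/\gamma}\le Q$. Lemma \ref{lem:control} thus gives an instance with
$R\le Ck$ and $\|\nabla f(x^0)\|\le2\sqrt m$. By \eqref{eq:prob}, with
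probability at least $1/2$,
\[
\|\nabla f(x^k)\|\ge r_{k,1}\ge G(T)/2\ge ck^{\mu\zeta}.
\]
Take $\beta=\mu\zeta$.
\end{proof}

We can now answer the question raised by \eqref{eq:MG}.

\begin{corollary}\label{cor:min}
Let $\gamma\in(0,1)$. A constant $C=C(m,\gamma)$ such that
\[
\bbE\|\nabla f(x^k)\|\le C\left(\frac{f(x^0)-f^*}{k+1}\right)^{1/\nu}
\]
for all admissible instances and all $k$ exists if and only if $m=1$.
\end{corollary}

\begin{proof}
For $m=1$, combine \eqref{eq:MG} with Theorem \ref{thm:one}. For $m\ge2$, the
instances of Theorem \ref{thm:all} have
$f(x^0)-f^*\le\|\nabla f(x^0)\|R\le Ck$. On them the right-hand side stays
bounded, while the left-hand side is at least $ck^\beta$.
\end{proof}

\section{Lower Bound Analysis: Small H\"older Exponents}\label{sec:small}

The preceding construction only tolerates sampling noise, so it must stop while
the gradient still changes slowly. To approach the second bound of Proposition
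\ref{prop:base}, we need growth that continues into the last few iterations and
arrives exactly on time. We arrange this with a sequence of phases in which
every block advances the next phase change by the same amount (Lemma
\ref{lem:incr}). The main theorem and the resulting order of
$\vartheta_m(\gamma)$ follow.

Fix $m\ge2$ and assume $\gamma\le1/2$, so that $\nu\ge3$. Set
\[
L=1,\qquad\eps=(10^{-4}/\sqrt m)^3\le\eps_0,\qquad
\theta=\sqrt{1+4\eps^2},\qquad M=4m+2.
\]
Let $\lambda\in(1,\sqrt2]$, to be chosen in terms of $m$ alone, and put
$a_j=\lambda^j\sqrt{\lambda^{2m}-1}$. In phase $j\ge0$ we call block
$\iota(j):=1+(j\bmod m)$ \emph{slow} and the other blocks \emph{fast}. Take
mutually orthogonal unit vectors $o_i$ in block $i$, $e_j$ in block $\iota(j)$,
and $e_{j,i}$ in block $i$ for $i\ne\iota(j)$. The gradient of phase $j$ is
\[
g_j:=\sum_{i=1}^mo_i+\sum_{l<j}a_le_l+a_j(2e_j+u_j),\qquad
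u_j:=M^{-1/2}\sum_{i\ne\iota(j)}e_{j,i}.
\]
Let $s_j:=(\theta\lambda^j)^{\nu-2}$. An \emph{ordinary step} of phase $j$ in
block $i$ subtracts $s_jP_ig_j$ from the current point if $i$ is slow, and
$2Ms_jP_ig_j$ if $i$ is fast. Finally, put
\[
\phi_j:=2s_ja_j^2=2\theta^{\nu-2}a_0^2\lambda^{j\nu}.
\]

\begin{lemma}[Synchronized Phases]\label{lem:incr}
Let $j\ge1$. An ordinary step of phase $l$ changes $\ip{g_j-g_{j-1}}{x}$ by
\begin{enumerate}
\item $0$ if $l\le j-2$, and $\phi_l$ if $l=j-1$, whichever block is drawn;
\item an amount of mean at least $\phi_j$ and absolute value at most $M\phi_j$
if $l=j$;
\item an amount of absolute value at most $2M\phi_l$ if $l>j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The change is the step-size times $\ip{g_{j-1}-g_j}{P_ig_l}$, and
\begin{equation}\label{eq:diff}
g_{j-1}-g_j=a_{j-1}(e_{j-1}+u_{j-1})-a_j(2e_j+u_j).
\end{equation}
For $l\le j-2$ the inner product vanishes. For $l=j-1$ it is $2a_l^2$ in the
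slow block and $a_l^2/M$ in each fast block, so the change is always $\phi_l$.
For $l=j$ the change is $-2\phi_j$ in block $\iota(j)$, it is
$(M\lambda^{-2}-1)\phi_j$ in the fast block $\iota(j-1)$, and it is $-\phi_j$ in
the remaining $m-2$ blocks. These sum to
$(M\lambda^{-2}-m-1)\phi_j\ge m\phi_j$. For $l>j$ the inner product is
$a_{j-1}^2$, $-2a_j^2$ or $0$, and the step-size is at most $2Ms_l$.
\end{proof}

\begin{theorem}[Last Iterate: Small Exponents]\label{thm:small}
For every $m\ge2$ there are $\gamma_m>0$ and $C_m$, depending only on $m$, with
the following property. If $0<\gamma\le\gamma_m$, then for every sufficiently
large $k$ some admissible instance satisfies
\[
R\le Ck,\qquad\bbE\|\nabla f(x^k)\|\ge ck^{\gamma-C_m\gamma^2}.
\]
In particular, $\bbE\|\nabla f(x^k)\|\ge cR^\gamma k^{-C_m\gamma^2}$.
\end{theorem}

\begin{proof}
\emph{The schedule.} Let $K=2(1+\nu)\lambda^\nu$ and
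$A=\lceil64M\lambda^\nu\rceil$. Let $N_*\ge16MK$ be a large integer depending on
$m$ and $\gamma$, and let $J$ be the largest integer with $4N_*A^{J-1}\le k$.
Start at $0$. Phase $j<J$ consists of $N_j$ ordinary steps, followed by one
\emph{long step} whose step-sizes are $K$ times larger. An iterate belongs to
the phase of the step taken from it, and the final iterate forms phase $J$. Set
$N_j=N_*A^{J-1-j}$ for $1\le j<J$, and choose $N_0$ so that there are exactly
$k$ steps. Then $N_0\ge N_*A^{J-1}$, so
\begin{equation}\label{eq:decay}
N_{j+1}\phi_{j+1}\le\frac{N_j\phi_j}{64M}\qquad(0\le j<J-1).
\end{equation}
Choose affine functions $F_j$ with gradients $g_j$ whose differences
$D_j:=F_j-F_{j-1}$ satisfy
\[
D_j(0)=-(N_{j-1}+K/2)\phi_{j-1}\qquad(1\le j\le J).
\]
Note that $K\phi_{j-1}/2=(1+\nu)\phi_j$. By part 1 of Lemma \ref{lem:incr},
whatever blocks are drawn, every iterate of phase $l$ satisfies
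\begin{equation}\label{eq:future}
D_{l+1}\le-\phi_{l+1},\qquad D_j\le-N_{j-1}\phi_{j-1}\quad(j\ge l+2),
\end{equation}
for indices up to $J$. Moreover, $D_j=(1+\nu)\phi_j$ at the first iterate of
phase $j$.

\emph{Good histories.} Call phase $j$, where $1\le j<J$, \emph{good} if
$D_j\ge(1+q/2)\phi_j$ after $q$ ordinary steps, for all $q\le N_j$. The
increments $X$ of $D_j/\phi_j$ over these steps are independent and identically
distributed, with $\bbE X\ge1$ and $|X|\le M$. Hoeffding's lemma gives
$\bbE\exp(-(X-\frac12)/M^2)\le1$. By the maximal inequality for nonnegative
supermartingales, the phase is good with probability at least
$1-e^{-\nu/M^2}$. These events depend on disjoint sets of draws, so they are
independent.

Let $\mathcal W$ be the set of prefixes of the words of length $k$ for which all
these phases are good. After the ordinary steps of a good phase $j$ we have
$D_j\ge N_j\phi_j/2$. By Lemma \ref{lem:incr} and \eqref{eq:decay}, the
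remaining steps change $D_j$ by at most
\[
2M\Big(K\phi_j+\sum_{j<l<J}(N_l+K)\phi_l\Big)\le N_j\phi_j/4.
\]
Hence, along $\mathcal W$, every iterate of phase $l\ge1$ satisfies
\begin{equation}\label{eq:past}
D_l\ge\phi_l,\qquad D_j\ge N_j\phi_j/4\quad(1\le j<l).
\end{equation}

\emph{Realization.} If iterate $n$ is in phase $j$, put $G_n=\lambda^j$ and let
$r_{n,i}^{\nu-2}$ be the scheduled step-size, using the ordinary one for $n=k$.
For $\omega\in\mathcal W$ of length $n$, let $x_\omega$ be the point reached,
$g_\omega=g_j$ and $f_\omega=F_j(x_\omega)$. Condition (a) of Lemma
\ref{lem:control} and $G_{n+1}\le2G_n$ are immediate.

Since $a_l^2=\lambda^{2(l+m)}-\lambda^{2l}$, the sum of the $a_l^2$ within one
block telescopes. Therefore
\[
\|P_ig_j\|^2=\lambda^{2j}\big(1+O_m(\lambda-1)\big)
\quad\text{uniformly in $i$ and $j$}.
\]
Fix $\lambda=\lambda(m)$ so close to $1$ that $a_0\le48^{-3}$, that
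$\theta\lambda^2\le2$, and that (c) holds whenever
$r_{n,i}/G_n\in[\theta,\theta\lambda^2]$. Our schedule has
\[
\theta\le r_{n,i}/G_n\le\theta(2MK)^{1/(\nu-2)},
\]
and $(2MK)^{1/(\nu-2)}\to\lambda$ as $\nu\to\infty$. Thus (c) and the bounds on
$r_{n,i}$ hold for all $\gamma$ below a threshold $\gamma_m$.

For (b), let $\omega$ be in phase $l$ and $\omega'$ in phase $l'$, and put
$j=\max\{l,l'\}$. By \eqref{eq:future} and \eqref{eq:past}, the left-hand side
of (b) is
\[
F_{l'}(x_{\omega'})-F_l(x_{\omega'})
=\sum_{\min\{l,l'\}<q\le j}|D_q(x_{\omega'})|.
\]
If $l=l'$, both sides of (b) vanish. If $|l-l'|=1$, the sum is at least
$\phi_j\ge a_0^2\lambda^{j\nu}\ge(48a_j)^\nu$, while \eqref{eq:diff} gives
$\|g_l-g_{l'}\|\le3a_j$. If $|l-l'|\ge2$, the sum is at least
$N_*\phi_{j-1}/4$. For large $N_*$ this exceeds $(64\sqrt m\,\lambda^j)^\nu$,
while $\|g_l-g_{l'}\|\le4\sqrt m\,\lambda^j$. So (b) holds in every case, and
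Lemma \ref{lem:control} supplies an admissible instance.

\emph{The rate.} A step of phase $j$ has length at most
$C\lambda^{j(\nu-1)}\le C\phi_j$. By \eqref{eq:decay}, every path has length at
most $CN_0\le Ck$. Also $\lambda^{J/\gamma}\le A^J\le Ck$, so $R\le Ck$. If all
phases are good, then $\|\nabla f(x^k)\|\ge\lambda^J$. Since
$|J-\log k/\log A|\le C$, we obtain
\[
\bbE\|\nabla f(x^k)\|\ge\big(\lambda(1-e^{-\nu/M^2})\big)^J\ge ck^\beta,
\qquad\beta:=\frac{\log\lambda+\log(1-e^{-\nu/M^2})}{\log A}.
\]
Here $\log A=\nu\log\lambda+O_m(1)$, and $\lambda$ depends only on $m$. Hence
$\beta=1/\nu+O_m(\nu^{-2})=\gamma+O_m(\gamma^2)$.
\end{proof}

\begin{corollary}[Order of the Last-Iterate Exponent]
For every $m\ge2$ there is $C_m'$ such that, for all $\gamma\in(0,1)$,
\[
\frac{\gamma^2}{1+\gamma}\le\vartheta_m(\gamma)\le C_m'\gamma^2
\qquad\text{and}\qquad
\vartheta_m(\gamma)<\gamma=\vartheta_1(\gamma).
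\]
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:base} with Theorems \ref{thm:one}, \ref{thm:all}
and \ref{thm:small}. For $\gamma>\gamma_m$, use
$\vartheta_m(\gamma)<\gamma\le\gamma^2/\gamma_m$.
\end{proof}

For $m\ge2$ and small $\gamma$, the last iterate on convex objectives thus has a
worse exponent than the $\gamma/(1+\gamma)$ that \cite{MG} obtains for the best
iterate on non-convex ones. We have not determined $\vartheta_m(\gamma)$
exactly: the loss $\beta$ proved in Theorem \ref{thm:all} is very small, and the
constant $C_m$ is very large. Our examples may have dimension exponential in
$k$, and they make no claim about fixed dimension or about $\gamma=1$.

\appendix
\section{Technical Appendix}
\subsection{Proof of Lemma \ref{lem:interp}}\label{app:interp}

Dividing the values and gradients by $L$, we may assume $L=1$. Let $p=1+\gamma$
and, following \cite{ALM}, define
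\[
\ell_a(x)=f_a+\ip{g_a}{x-x_a},\qquad
q_a(x)=\ell_a(x)+\frac1{4p}\|x-x_a\|^p,
\]
\[
f(x)=\inf\Big\{\sum_a\pi_aq_a(y_a):\ \pi_a\ge0,\ \sum_a\pi_a=1,\
\sum_a\pi_ay_a=x\Big\}.
\]
Thus $f$ is the convex envelope of $\min_aq_a$. The exponents $p$ and $\nu$ are
conjugate, so
\[
\min_x\,(q_b-\ell_a)(x)
=f_b-\ell_a(x_b)-\frac{4^{\nu-1}}{\nu}\|g_a-g_b\|^\nu\ge0.
\]
Hence $\ell_a\le f\le q_a$ for every $a$, which gives $f(x_a)=f_a$ and
$\nabla f(x_a)=g_a$.

By concavity and subadditivity of $s\mapsto s^{p/2}$,
\[
\|u+h\|^p+\|u-h\|^p\le2(\|u\|^2+\|h\|^2)^{p/2}\le2\|u\|^p+2\|h\|^p.
\]
Shifting every $y_a$ by $\pm h$ therefore shows that
$f(x+h)+f(x-h)-2f(x)\le\frac1{2p}\|h\|^p$. For any subgradient $g$ at $x$, it
follows that
\[
0\le f(x+h)-f(x)-\ip gh\le\frac1{2p}\|h\|^p,
\]
so $f$ is differentiable. Fix $x,y$, and put
$\psi(z)=f(z)-f(x)-\ip{\nabla f(x)}{z-x}$ and $v=\nabla f(y)-\nabla f(x)$. Then
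\[
0\le\inf_h\psi(y+h)\le\psi(y)+\inf_h\Big(\ip vh+\frac1{2p}\|h\|^p\Big)
=\psi(y)-\frac{2^{\nu-1}}{\nu}\|v\|^\nu.
\]
Since $2^{\nu-1}\ge\nu$ for $\nu\ge2$, this proves \eqref{eq:coco}. Combining it
with $\psi(y)\le\ip v{y-x}$ proves \eqref{eq:holder}.

Finally, fix $a$ and let $Z=D+\|g_a\|^{1/\gamma}$. Every index $b$ satisfies
$\|g_b\|\le2Z^\gamma$ and $f_b\ge f_a-Z^p$. For any representation
$x=\sum_b\pi_by_b$, the number $\bar h=\sum_b\pi_b\|y_b-x_b\|$ is at least
$\|x-x_a\|-D$, and Jensen's inequality gives
\[
\sum_b\pi_bq_b(y_b)\ge f_a-Z^p-2Z^\gamma\bar h+\bar h^p/8.
\]
The right-hand side is at least $f_a+\bar h^p/16$ once $\bar h$ exceeds a
multiple of $Z$ depending only on $\gamma$. This proves coercivity and the
diameter bound. \qed

\end{document}
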